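# De-noising and efficient estimation for high-dimensional Ising models with misclassified data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $p$ binary variables follow an Ising model with bounded parameters on a known graph of degree at most $d$. Each variable is misclassified independently, with known probabilities and reliability at least $\rho$. We show that $n$ noisy observations can be converted into order $\rho^{2(d+3)}n/\log^5(np)$ error-free observations of the whole vector, up to a vanishing total variation error.

When $\rho^{-2(d+1)}\log p\le n^{1/100}$, the same construction gives an asymptotically normal estimator of any linear function of the parameters. Its risk attains the local minimax bound, including the constant, for error probabilities inflated by a vanishing amount. No inflation is needed for error-free data. The maximum estimation error can be made of order $\rho^{-2}\sqrt{\log p/n}$, which is minimax optimal for symmetric errors on graphs with at least $\sqrt p$ edges. The graph may be unknown if its edge parameters are at least $n^{-0.48}$ in absolute value. No incoherence, correlation decay, sparsity of the inverse information, or extrapolation function is assumed. The procedures may take time exponential in $p$.

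**Keywords and phrases:** De-noising, Ising model, local minimax risk, misclassification, one-step estimator, stochastic localization.

## 1. Introduction

The Ising model is the standard description of conditional dependence among binary variables. With accurate measurements, a graph of bounded degree on $p$ vertices can be learned from order $\log p$ observations. This was shown by [19] under an incoherence condition, and by [2] and [21] without it.

Misclassification makes the problem harder. Chen and Yi [4] corrected neighbourhood selection for mixed graphical models with the simulation-extrapolation (SIMEX) algorithms of [5] and [13]. Their theory keeps $p$ fixed and assumes incoherence and a known extrapolation function. They note that their error bounds do not display the effect of the noise, and they propose diverging $p$ for further study.

For diverging $p$, [9] obtained accuracy $\epsilon$ from order $\epsilon^{-4}\log p$ flipped observations, and asked for a better dependence on the noise level. The difficulty is that a moment of order $k$ is attenuated by $\rho^k$, where $\rho$ is the reliability of a measurement. On trees, pairs suffice, and the sample size is inflated by $\rho^{-4}$ [16]. On general graphs, neighbourhood methods use moments whose order grows with the degree or the interaction strength [9, 11].

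Even for error-free data, the best attainable precision is unclear when $p\gg n$. Likelihood theory for exponential families requires a dimension much smaller than $n$ [18]. The efficiency theory for debiased estimators relies on sparsity conditions involving the inverse information [10], which a sparse Ising graph does not guarantee. Local methods such as pseudo-likelihood and score matching can lose efficiency under strong dependence [12].

This paper determines the attainable precision for Ising models with bounded degree, bounded parameters, and known independent misclassification. Given a bounded-degree graph containing the true edges, we prove three results.

1. A number of noisy observations polylogarithmic in $p$ can be turned into one nearly exact error-free observation of all $p$ variables (Theorem 5.1).
2. If $\rho^{-2(d+1)}\log p\le n^{1/100}$, every linear function of the parameters has an asymptotically normal estimator whose risk matches a local minimax lower bound (Theorems 5.2 and 5.3). For noisy data, the bound refers to error probabilities inflated by $o(1)$. The inflation is unnecessary for error-free data, and for all but a vanishing fraction of symmetric noise levels (Corollary 5.4).
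3. Under the same condition, the minimax rate for estimation and edge selection is $\rho^{-2}\sqrt{\log p/n}$, for symmetric errors and at least $\sqrt p$ candidate edges (Theorem 5.5). Thus the power of $\rho$ is the same as for a single pair of variables, however strong the dependence.

Theorem 5.6 treats unknown graphs under a signal-strength condition. To our knowledge, the second result is new even without misclassification.

Like SIMEX, the method adds simulated noise, but it does not extrapolate. The noise is chosen so that the error of a pilot estimator behaves exactly like measurement error in a fresh observation. A score evaluated at the perturbed pilot is then exactly centred, in any dimension.

Sections 2 and 3 describe the model and the noise. Section 4 gives the procedure, Section 5 states the results, and Section 6 discusses their limits. Proofs are in the appendices.

## 2. Model framework

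### 2.1. Ising model

Let $G=(V,E)$ be a graph with $V=\{1,\dots,p\}$. Let $\mathcal E$ consist of the singletons of $V$ and the edges of $G$, and put $m=|\mathcal E|\le p^2$. For $x\in\{-1,1\}^p$, define $T_e(x)=\prod_{r\in e}x_r$ and $T(x)=(T_e(x):e\in\mathcal E)$. The vector $X$ has distribution

$$P_\theta(x)=\exp\{\theta^\top T(x)-A(\theta)\},\qquad \theta\in\mathbb R^m. \tag{1}$$

Edge parameters may vanish. Thus $G$ is a candidate graph, and the true edge set is $E(\theta)=\{e\in E:\theta_e\ne0\}$.

### 2.2. Notation and definition

Throughout, $n,p\ge3$ and $L=\log(np)$. We write $\|\cdot\|$ for the Euclidean norm, $I_m$ for the identity matrix, and $\preceq$ for the positive semidefinite order. Let $F(u)$ be the covariance matrix of $T(X)$ under $P_u$.

The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on the bounds $d$ and $B$ in Section 5.1. "For large $n$" means for $n\ge n_0(d,B)$. All $o(1)$ terms are uniform in the remaining quantities.

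Put $\delta=\{1+e^{2(d+1)(B+1)}\}^{-1}$. If $G$ has degree at most $d$ and $\|u\|_\infty\le B+1$, each variable takes each value with conditional probability at least $\delta$ under $P_u$, given the others. Hence every pattern of $k$ variables has probability at least $\delta^k$.

## 3. Noisy data with misclassification

### 3.1. Misclassification model

We observe $n$ independent copies of a surrogate $X^*\in\{-1,1\}^p$, where

$$P(X^*=y\mid X=x)=\prod_{r\in V}\mathcal P_r(y_r\mid x_r).$$

We call $\mathcal P=(\mathcal P_r)$ a *channel*. The *reliability* of measurement $r$ is $\rho_r=\mathcal P_r(1\mid1)-\mathcal P_r(1\mid-1)$, that is, sensitivity plus specificity minus one. The errors are *symmetric* if each sign is reversed with probability $(1-\rho_r)/2$.

With $b_r=\mathcal P_r(1\mid1)+\mathcal P_r(1\mid-1)-1$, the variable $\widetilde X_r=(X_r^*-b_r)/\rho_r$ satisfies

$$\mathbb E(\widetilde X_r\mid X)=X_r,\qquad |\widetilde X_r|\le2/\rho_r. \tag{2}$$

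For $0<\zeta\le1/2$, define the slightly noisier *working channel*

$$\mathcal P_r^{[\zeta]}(y\mid x)=\begin{cases}(1-\zeta)\mathcal P_r(y\mid x)+\zeta/2,&\rho_r<1,\\ \mathcal P_r(y\mid x),&\rho_r=1.\end{cases} \tag{3}$$

Error-free measurements are left unchanged.

### 3.2. Information in noisy data

Let $Y$ be the output of a channel $\mathcal Q$ with input $X$, and put $F(u;y)=\operatorname{Cov}_u(T\mid Y=y)$. The score and Fisher information of $Y$ are

$$S(u,y)=\mathbb E_u(T\mid Y=y)-\mathbb E_uT,\qquad I(u)=\operatorname{Cov}_u S(u,Y)=F(u)-\mathbb E_uF(u;Y).$$

Differentiation gives $\nabla_uS(u,y)=F(u;y)-F(u)$.

In high dimensions, a small change in every coordinate of $u$ can change $I(u)$ substantially. We therefore use a local average. Fix $\lambda>0$, and let $X\sim P_\theta$. Let $\Lambda$ be uniform on $[\lambda,2\lambda]$ and $Z\sim N(0,I_m)$, independent of each other and of $(X,Y)$. Define

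$$U=\theta+\Lambda T(X)+\sqrt\Lambda\,Z,\qquad \mathcal I=\mathbb E\,I(U),\qquad \sigma_v^2(\theta,\mathcal Q)=v^\top\mathcal I^{-1}v. \tag{4}$$

**Proposition 3.1.** *Suppose that $G$ has degree at most $d$ and that all reliabilities of $\mathcal Q$ are at least $\rho/2$, where $0<\rho\le1$.*

*(a) Given $(U,\Lambda)$, the vector $X$ has distribution $P_U$, and $Y$ is its output through $\mathcal Q$. Hence $S(U,Y)$ has mean zero and covariance $\mathcal I$.*

*(b) We have $\mathcal I\preceq\lambda^{-1}I_m$. For every $a\in\mathbb R^m$,*

$$\mathbb E\|I(U)a\|^2\le\mathbb E\|\{F(U;Y)-F(U)\}a\|^2\le\frac{4\|a\|^2}{\lambda^2},\qquad \mathbb E|a^\top S(U,Y)|^3\le\frac{16\|a\|^3}{\lambda^{3/2}}.$$

*(c) If $\|u\|_\infty\le B+1$, then $I(u)\succeq2\gamma I_m$, where $\gamma=c_0\rho^4\le1$.*

The perturbation in (4) is stochastic localization [7], in the form described by [6], applied to the sufficient statistic. Part (a) is an identity of Nishimori type [17]. The covariance estimates behind (b) are standard in that literature.

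## 4. De-noising analysis

### 4.1. Estimation procedure

Let $v\in\mathbb R^m$ be a unit vector. To estimate $v^\top\theta$, set

$$\zeta=n^{-1/120},\qquad\lambda=n^{-1/20},\qquad t=n^{-3/4},\qquad K=\lceil\sqrt n\rceil. \tag{5}$$

Here $S$ and $I$ refer to the working channel (3). Steps 1–3 use disjoint sets of observations. The distributions stated in these steps hold up to the total variation errors in Lemmas A.3 and A.4.

**Step 1: Pilot estimation.** Use Lemma A.3 to generate a pilot estimator with a known error distribution,

$$\widetilde\theta=\theta+\sqrt t\,Z_0,\qquad Z_0\sim N(0,I_m).$$

**Step 2: Simulation.** Let $N$ be the number of observations not used in Steps 1 and 3. By Lemma A.4, transform each of them into a triple $(Y_i,\Lambda_i,W_i)$. Here $Y_i$ is an output of the working channel, $\Lambda_i$ is uniform on $[\lambda,2\lambda]$, and

$$W_i=\Lambda_iT(X^{(i)})+\sqrt{\Lambda_i-t}\,Z_i,\qquad Z_i\sim N(0,I_m).$$

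Put $U_i=\widetilde\theta+W_i$. Each pair $(U_i,Y_i)$ has the distribution of $(U,Y)$ in (4).

**Step 3: Information estimation.** Generate independent copies $U_1',\dots,U_K'$ of $U$ in the same way. Each copy uses its own pilot, with variance $\lambda/2$ in place of $t$, and one further observation. Put $\widehat{\mathcal I}=K^{-1}\sum_kI(U_k')$. Let $\widehat a=\widehat{\mathcal I}^{-1}v$ if $\widehat{\mathcal I}\succeq\gamma I_m$, and $\widehat a=0$ otherwise.

**Step 4: Correction.** Compute

$$v^\top\widetilde\theta+\frac1N\sum_{i=1}^N\widehat a^\top S(U_i,Y_i). \tag{6}$$

Let $\widehat\tau_v$ be (6) truncated to $[-(B+1)\sqrt m,(B+1)\sqrt m]$, and put $\widehat\sigma_v^2=v^\top\widehat a$.

**Step 5: Graph assembling.** For simultaneous estimation, divide the sample into $2\lceil16\log p\rceil+1$ blocks of equal size, discarding any remainder. Apply Steps 1–4 within each block for every coordinate vector $v$. Let $\widehat\theta$ be the coordinatewise median. Retain the edges for which $|\widehat\theta_e|$ exceeds the threshold $\beta_n$ in Theorem 5.5.

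### 4.2. Remarks on the procedure

Formula (6) resembles the classical one-step estimator [20, Section 5.7], which evaluates every score at $\widetilde\theta$. The usual analysis of that estimator needs $\widetilde\theta$ to be close to $\theta$. Here $\|\widetilde\theta-\theta\|^2$ is of order $mt$ and may be exponentially large in a power of $n$.

Adding $W_i$ has two effects. First, the pilot error supplies exactly the variance missing from $W_i$, so Proposition 3.1(a) removes all bias. Second, the pilot error accounts for at most a fraction $t/\lambda$ of the normal variance in $U_i$. Averaging over the remaining noise makes the score nearly linear in the pilot error, with a bound free of the dimension.

Computing $S$ and $I$ requires expectations under specified Ising models. This can take exponential time.

## 5. Theory

### 5.1. Regularity conditions

**(A1)** The graph $G$ is known and has degree at most $d$, where $d\ge1$.

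**(A2)** $\|\theta\|_\infty\le B$ for a known constant $B>0$.

**(A3)** The channel $\mathcal P$ is known, and $\rho_r\ge\rho>0$ for all $r$.

**(A4)** $\rho^{-2(d+1)}\log p\le n^{1/100}$.

The constant $B$ is arbitrary, so long-range dependence and phase transitions are allowed. Both $p$ and $\rho$ may vary with $n$. The numerical exponents have not been optimized.

### 5.2. Theoretical results

**Theorem 5.1 (De-noising).** *Assume (A1)–(A3), and put $k=\lfloor c\rho^{2(d+3)}n/L^5\rfloor$ for a sufficiently small $c$. There is a randomized map, not depending on $\theta$, from the $n$ noisy observations to $k$ vectors in $\{-1,1\}^p$. Their joint distribution is within $(np)^{-10}$ of $P_\theta^{\otimes k}$ in total variation.*

Any test or estimator for $k$ error-free observations can thus be run on the output, and its error probabilities change by at most $(np)^{-10}$. This holds even when $n$ is far too small to estimate $P_\theta$ in total variation.

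In the remaining results, $\lambda$ and $\zeta$ are given by (5).

**Theorem 5.2 (Risk and normality).** *Assume (A1)–(A4). Let $\|v\|=1$, and write $\sigma^2=\sigma_v^2(\theta,\mathcal P^{[\zeta]})$. For large $n$, we have $\sigma^2\le C\rho^{-4}$, and:*

*(a)* $\ \mathbb E_\theta(\widehat\tau_v-v^\top\theta)^2\le(1+Cn^{-1/160})\,\sigma^2/n$;

*(b)* $\ \sup_z\left|P_\theta\{\sqrt n(\widehat\tau_v-v^\top\theta)\le z\widehat\sigma_v\}-\Phi(z)\right|\le Cn^{-1/240}$,

*where $\Phi$ is the standard normal distribution function.*

Part (b) gives confidence intervals that are valid uniformly over the parameter space. To assess optimality, define the local minimax risk

$$R_n(\theta,v,\mathcal Q)=\inf_{\widehat\tau}\ \sup_{\|u-\theta\|_\infty\le n^{-1/80}}\mathbb E_u(\widehat\tau-v^\top u)^2.$$

The infimum is over all estimators based on $n$ observations through $\mathcal Q$. These estimators may depend on the centre $\theta$.

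**Theorem 5.3 (Lower bound).** *Assume (A1), (A2) and (A4). If all reliabilities of $\mathcal Q$ are at least $\rho/2$ and $\|v\|=1$, then for large $n$,*

$$R_n(\theta,v,\mathcal Q)\ge(1-n^{-1/2})\,\sigma_v^2(\theta,\mathcal Q)/n.$$

**Corollary 5.4 (Efficiency).** *Under (A1)–(A4), for every unit vector $v$,*

$$\mathbb E_\theta(\widehat\tau_v-v^\top\theta)^2\le\{1+o(1)\}\,R_n(\theta,v,\mathcal P^{[\zeta]}).$$

*The actual channel $\mathcal P$ can replace $\mathcal P^{[\zeta]}$ in either of the following cases:*

*(a) the data are error-free;*

*(b) the errors are symmetric with a common reliability $\varrho\in[\rho,1]$, and $\varrho$ lies outside a set of Lebesgue measure at most $n^{-1/240}\log n$. This set may depend on $G$, $\theta$ and $v$.*

For a fixed model and channel, continuity shows that $\sigma_v^2(\theta,\mathcal P^{[\zeta]})$ converges to the usual Cramér–Rao bound for $\mathcal P$. The corollary extends classical efficiency to dimensions exponential in a power of $n$.

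**Theorem 5.5 (Optimal rate and sparsity recovery).** *Assume (A1)–(A4), and let $n$ be large.*

*(a) Put $\beta_n=C\rho^{-2}\sqrt{\log p/n}$ for a sufficiently large $C$. With probability at least $1-p^{-2}$, we have $\|\widehat\theta-\theta\|_\infty\le\beta_n$. On this event, Step 5 recovers $E(\theta)$ and its signs if every nonzero edge parameter exceeds $2\beta_n$ in absolute value.*

*(b) Suppose that $|E|\ge16$ and that the errors are symmetric with reliability $\rho$. Put $\beta=\frac12\rho^{-2}\sqrt{\log|E|/n}$. Consider the parameters with one edge coordinate equal to $\beta$ and all other coordinates zero. Over this family, every estimator of $E(\theta)$ has maximum error probability at least $1/2$. Every estimator of $\theta$ has sup-norm error at least $\beta/2$, with probability at least $1/2$, at some member of the family.*

The two parts agree up to a constant when $|E|\ge\sqrt p$. The degree affects that constant and condition (A4), but not the power of $\rho$ in the rate.

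**Theorem 5.6 (Unknown graph).** *Assume (A2)–(A4). Suppose that the true graph is unknown, has degree at most $d$, and has edge parameters at least $n^{-0.48}$ in absolute value. For large $n$, it can be recovered from $\lceil n^{0.99}\rceil$ observations with probability at least $1-(np)^{-15}$.*

*Apply Section 4.1 to the estimated graph and the other $n'$ observations. Then Theorems 5.2(b) and 5.5(a) hold with $G$ equal to the true graph and $n'$ in place of $n$, after adding $(np)^{-15}$ to their probability errors.*

## 6. Discussion

For bounded-degree Ising models satisfying (A1)–(A4), the large number of nuisance parameters has no first-order cost beyond that recorded by the averaged information (4). Misclassification costs a factor of order $\rho^{-4}$ in the worst-case variance.

The results have several limits. They cover the binary part of the framework in [4], with known independent errors. The identity in Proposition 3.1(a) uses $T_e^2=1$, so continuous variables would need a different perturbation. The sharp selection threshold in Theorem 5.5 requires a candidate graph of bounded degree. Without one, we have only Theorem 5.6. We also do not determine the minimax rate when (A4) fails.

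Finally, the results concern statistical precision rather than computation. Recovering parameters from sufficient statistics is computationally hard in general [3, 15], and we make no claim that efficiency is attainable in polynomial time.

## Appendix A: Technical lemmas

We call a quantity *negligible* if, for any prescribed $D>0$, the constants in the construction can be chosen to make it at most $e^{-DL}$. Multiplying by a fixed polynomial in $n$ and $p$ preserves this property.

The first lemma is the signed-kernel device of [14]. Related transformations from binary to normal variables appear in [1].

**Lemma A.1.** *Let $\widehat f$ be a random function with $\int\widehat f=1$ and $\mathbb E\int|\widehat f|<\infty$, and let $f$ be a density. A draw from $\widehat f^+/\int\widehat f^+$ has distribution within*

$$\mathbb E\int\widehat f^-+\frac12\int|\mathbb E\widehat f-f|$$

*of $f$ in total variation.*

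**Proof.** Since $\int\widehat f^+=1+\int\widehat f^-$, the $L_1$ distance between $\widehat f$ and its normalized positive part is $2\int\widehat f^-$. Take expectations and use the triangle inequality. □

**Lemma A.2.** *Let $0<t\le1$ and $\ell(q)=\frac12\log\{q/(1-q)\}$. From at most $CL^3/t$ independent Bernoulli($q$) variables, with unknown $q\in[\delta,1-\delta]$, one can simulate $N(\ell(q),t)$ with negligible total variation error.*

**Proof.** Let $R\ge1$ be a large constant, and put

$$\varepsilon=\frac1{R\sqrt L},\qquad\eta=\frac{\delta\varepsilon\sqrt t}{32},\qquad J=\lceil RL\rceil.$$

Form independent averages $\widehat q_0,\dots,\widehat q_J$, each of $\lceil RL/\eta^2\rceil$ variables. Call an average *good* if it is within $\eta/2$ of $q$. By Hoeffding's inequality, each is good except with probability $2e^{-RL/2}$. If $\widehat q_0\in\{0,1\}$, output zero. For the analysis, condition on a good $\widehat q_0$.

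Define

$$\Delta(\omega)=\frac{\ell(\widehat q_0+\omega)-\ell(\widehat q_0)}{\sqrt t},\qquad \exp\{z\Delta(\omega)-\Delta(\omega)^2/2\}=\sum_{j\ge0}h_j(z)\omega^j.$$

On the complex disc $|\omega|\le8\eta$, the point $\widehat q_0+\omega$ is within $\delta/2$ of $q$. There $\ell$ is analytic with $|\ell'|\le4/\delta$, so $|\Delta|\le\varepsilon$. Cauchy's estimate gives

$$|h_j(z)|\le(8\eta)^{-j}e^{\varepsilon|z|+\varepsilon^2/2}. \tag{A.1}$$

Let $\phi$ be the standard normal density. We have $h_0=1$. Also $\int\phi h_j=0$ for $j\ge1$, because $\int\phi(z)e^{z\Delta-\Delta^2/2}dz=1$. Hence

$$\widehat f(z)=\phi(z)\Big\{1+\sum_{j=1}^Jh_j(z)\prod_{i=1}^j(\widehat q_i-\widehat q_0)\Big\}$$

integrates to one. By independence and (A.1), $\mathbb E\widehat f$ is within $C8^{-J}$ in $L_1$ of the density of $N(\Delta(q-\widehat q_0),1)$.

If all averages are good, the sum in braces has absolute value at most $e^{\varepsilon|z|+\varepsilon^2/2}/7$. Thus $\widehat f(z)\ge0$ for $|z|\le R\sqrt L/2$, and the negative mass outside this interval is negligible.

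Moreover, $\mathbb E(\widehat q_i-\widehat q_0)^2\le\eta^2$. Minkowski's inequality and (A.1) therefore give $\mathbb E(\int|\widehat f|)^2\le C$. By the Cauchy–Schwarz inequality, the event that some average is not good also contributes negligible negative mass.

Draw $z$ by Lemma A.1 and output $\ell(\widehat q_0)+\sqrt t\,z$. □

**Lemma A.3 (Normal pilot).** *Assume (A1)–(A3). There is a constant $C_1$ with the following property. If $0<t\le1$ and $C_1\rho^{-2(d+1)}L^4/t\le n$, then at most $C_1\rho^{-2(d+1)}L^4/t$ noisy observations suffice to simulate $N(\theta,tI_m)$ within $e^{-15L}$ in total variation.*

**Proof.** Partition $V$ into at most $d^2+1$ classes, so that vertices in a class are at distance at least three. Use separate observations for different classes. Fix a class $H$. The closed neighbourhoods $\mathcal N[r]$, $r\in H$, are disjoint.

*Step 1: Local error-free draws.* Take a batch of $b=\lceil C\rho^{-2(d+1)}L\rceil$ observations. For $r\in H$ and a pattern $z$ on $\mathcal N[r]$, put

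$$\widehat f_r(z)=\frac1b\sum_{i=1}^b\prod_{s\in\mathcal N[r]}\frac{1+z_s\widetilde X_s^{(i)}}2.$$

These numbers sum to one. Given the true batch, the functions $\widehat f_r$ are independent. By (2), their conditional means are the empirical distributions of the true local patterns.

Each product is bounded by $(2/\rho)^{d+1}$ and has unconditional mean at least $\delta^{d+1}$. Hoeffding's inequality shows that $\mathbb E\sum_z\widehat f_r^-(z)$ is negligible.

Apply Lemma A.1 for each $r$, conditionally on the true batch. Up to a negligible error, the resulting patterns are jointly distributed as

$$\big(X^{(i_r)}_{\mathcal N[r]}:r\in H\big), \tag{A.2}$$

where the indices $i_r$ are independent and uniform on $\{1,\dots,b\}$.

*Step 2: Independent Bernoulli variables.* In (A.2), condition on the indices and on all true variables outside $H$. The central variables $X_r^{(i_r)}$ are then independent. If the neighbours of $r$ show the pattern $z$, its central variable equals one with probability $q_{r,z}$, where

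$$\ell(q_{r,z})=\theta_r+\sum_{s\sim r}\theta_{rs}z_s. \tag{A.3}$$

Let $k$ be the number of variables required by Lemma A.2. Repeat Step 1 on $\lceil2k/\delta^d\rceil$ independent batches. For each $(r,z)$, keep the first $k$ central variables with that neighbour pattern. By the Chernoff bound, there are too few with probability at most $e^{-k/4}$.

The selection depends only on the conditioning variables. Consequently, up to a negligible error, the retained array consists of mutually independent Bernoulli($q_{r,z}$) variables.

*Step 3: Normal estimates.* Apply Lemma A.2 to obtain independent variables $D_{r,z}\sim N(\ell(q_{r,z}),t)$, again with negligible error. By (A.3), the average of $D_{r,z}$ over $z$ has mean $\theta_r$. The average of $z_sD_{r,z}$ has mean $\theta_{rs}$. These averages are independent by orthogonality, and each has variance $2^{-\deg(r)}t$.

For each edge, keep the estimate from its smaller endpoint. Add independent normal noise to raise every variance to $t$. The construction uses at most $Ckb\le C_1\rho^{-2(d+1)}L^4/t$ observations. The sum of all errors is negligible, so it can be made at most $e^{-15L}$. □

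**Lemma A.4 (Working data).** *Assume (A1) and (A3). Let $0<\zeta\le1/2$, $\zeta\rho\ge1/n$, and $0<2t\le\lambda\le c_1(\zeta\rho)^4/L$, with $c_1$ sufficiently small. From one observation $X^*$, one can generate $(Y,\Lambda,W)$ so that, jointly with $X$ and up to total variation error $e^{-15L}$, the following holds.*

*The vector $Y$ is an output of $\mathcal P^{[\zeta]}$, and $W=\Lambda T(X)+\sqrt{\Lambda-t}\,Z$. Here $\Lambda$ is uniform on $[\lambda,2\lambda]$, $Z\sim N(0,I_m)$, and $\Lambda$, $Z$, $(X,Y)$ are independent.*

**Proof.** *Step 1: Splitting a measurement.* Put $\kappa=\zeta\rho/\{8(d+1)\}$. For each $r$, we generate $Y_r$ and signs $s=(s_{r,e}:r\in e\in\mathcal E)$ whose distribution given $X_r=x$ is

$$f_x(y,s)=\mathcal P_r^{[\zeta]}(y\mid x)\prod_{e\ni r}\frac{1+\kappa xs_{r,e}}2.$$

This is immediate if $\rho_r=1$. Otherwise, according to the sign of $X_r^*$, draw from

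$$g_+=\frac{\mathcal P_r(-\mid-)f_+-\mathcal P_r(-\mid+)f_-}{\rho_r},\qquad g_-=\frac{\mathcal P_r(+\mid+)f_--\mathcal P_r(+\mid-)f_+}{\rho_r}.$$

Both functions sum to one, and $\sum_\xi\mathcal P_r(\xi\mid x)g_\xi=f_x$. To check nonnegativity, note that

$$\mathcal P_r(-\mid-)\mathcal P_r^{[\zeta]}(y\mid+)-\mathcal P_r(-\mid+)\mathcal P_r^{[\zeta]}(y\mid-)=(1-\zeta)\rho_r1\{y=1\}+\frac{\zeta\rho_r}2\ge\frac{\zeta\rho}2.$$

Each product $\prod_{e\ni r}(1\pm\kappa s_{r,e})$ differs from one by at most $2(d+1)\kappa=\zeta\rho/4$. Thus $g_+\ge0$, and likewise $g_-\ge0$.

*Step 2: Generating $W$.* Put $\xi_e=\prod_{r\in e}s_{r,e}$. Given $(X,Y)$, these signs are independent with means $\kappa^{|e|}T_e(X)$. Draw $\Lambda$, let $\phi_\pm$ be the densities of $N(\pm\Lambda,\Lambda-t)$, and define

$$\widehat f_e(w)=\frac{\phi_+(w)+\phi_-(w)}2\Big\{1+\xi_e\kappa^{-|e|}\tanh\Big(\frac{\Lambda w}{\Lambda-t}\Big)\Big\}.$$

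This function integrates to one and has conditional mean $\phi_{T_e(X)}$. It is nonnegative for $|w|\le\kappa^2/2$. Since $\Lambda\le\kappa^2/4$ for small $c_1$, its negative mass is at most $2\kappa^{-2}\exp\{-\kappa^4/(64\lambda)\}$, which is negligible. Apply Lemma A.1 independently for every $e$. □

## Appendix B: Proof of Proposition 3.1

**Part (a).** Since $\|T(x)\|^2=m$, the joint density of $(X,U)$ given $\Lambda$ is proportional to

$$\exp\Big\{\theta^\top T(x)-\frac{\|u-\theta-\Lambda T(x)\|^2}{2\Lambda}\Big\}=\exp\Big\{u^\top T(x)-\frac{\|u-\theta\|^2}{2\Lambda}-\frac{\Lambda m}2\Big\}.$$

Thus $X$ has conditional distribution $P_U$. Given $X$, the vector $Y$ is independent of $(U,\Lambda)$. This proves (a).

**Part (b).** By (a), $\mathbb E\,a^\top F(U)a$ is the least mean squared error for predicting $a^\top T$ from $(U,\Lambda)$. The predictor $a^\top(U-\theta)/\Lambda$ has error at most $\|a\|^2/\lambda$. Since $I(u)\preceq F(u)$, we obtain $\mathcal I\preceq\lambda^{-1}I_m$.

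Next let $T$ have any distribution on $\{-1,1\}^m$. Observe $\omega_s=sT+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. The posterior given the path up to time $s$ is the exponential tilt by $\omega_s$. Write $\mu(\omega_s)$ and $\Gamma(\omega_s)$ for its mean and covariance, so that $\nabla\mu=\Gamma$.

The innovation $\mathsf B_s'=\omega_s-\int_0^s\mu(\omega_u)du$ is a Brownian motion in the observation filtration, and $\mu(\omega_s)$ is a martingale. Itô's formula gives $d\mu(\omega_s)=\Gamma(\omega_s)d\mathsf B_s'$. Therefore

$$\int_\lambda^{2\lambda}\mathbb E\|\Gamma(\omega_s)a\|^2ds=\mathbb E\{a^\top\mu(\omega_{2\lambda})\}^2-\mathbb E\{a^\top\mu(\omega_\lambda)\}^2\le\mathbb E\,a^\top\Gamma(\omega_\lambda)a\le\frac{\|a\|^2}\lambda.$$

Apply this to the distribution of $T(X)$, and to its distribution given $Y=y$. Both $\mathbb E\|F(U)a\|^2$ and $\mathbb E\|F(U;Y)a\|^2$ are then at most $\|a\|^2/\lambda^2$. Since $I(U)=\mathbb E\{F(U)-F(U;Y)\mid U\}$, the second-moment bounds follow.

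Finally, (4) and part (a) give

$$S(U,Y)=-\Lambda^{-1/2}\{\mathbb E(Z\mid U,\Lambda,Y)-\mathbb E(Z\mid U,\Lambda)\}.$$

Conditional expectation is a contraction in $L_3$, and $\mathbb E|a^\top Z|^3\le2\|a\|^3$. This gives the third-moment bound.

**Part (c).** Partition $V$ into $d+1$ independent sets. For each such set $H$, conditioning on the variables outside $H$ gives

$$a^\top F(u)a\ge2\delta\sum_{r\in H}\mathbb E_u\Big(a_r+\sum_{s\sim r}a_{rs}X_s\Big)^2\ge(2\delta)^{d+1}\sum_{r\in H}\Big(a_r^2+\sum_{s\sim r}a_{rs}^2\Big).$$

Averaging over the sets shows that $F(u)\succeq cI_m$.

Define $\widetilde Y_r$ as in (2), using $\mathcal Q$, and put $\widetilde T_e=\prod_{r\in e}\widetilde Y_r$. Then $\mathbb E(\widetilde T\mid X)=T$ and $|\widetilde T_e|\le16\rho^{-2}$. Given $X$, coordinates with disjoint index sets are independent. Each index set meets at most $2d+1$ index sets, so

$$\operatorname{Var}_u(a^\top\widetilde T)\le a^\top F(u)a+C\rho^{-4}\|a\|^2.$$

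Also $\operatorname{Cov}_u(a^\top S,a^\top\widetilde T)=a^\top F(u)a$. The Cauchy–Schwarz inequality yields, for $a\ne0$,

$$a^\top I(u)a\ge\frac{\{a^\top F(u)a\}^2}{a^\top F(u)a+C\rho^{-4}\|a\|^2}\ge2c_0\rho^4\|a\|^2.\qquad\square$$

## Appendix C: Proofs of Theorems 5.1 and 5.2

### C.1. Proof of Theorem 5.1

We may assume $k\ge1$. Take $\zeta=1/2$, $\lambda=c_1\rho^4/(16L)$ and $t=\lambda/2$. Generate a pilot by Lemma A.3, and generate $W$ from one further observation by Lemma A.4. Their sum is within $2e^{-15L}$ in total variation of $U$ in (4).

Draw a vector from the Ising model whose parameter is this sum. Proposition 3.1(a) gives $\mathbb E P_U=P_\theta$, so the draw is within $2e^{-15L}$ of $P_\theta$. It uses at most $C\rho^{-2(d+3)}L^5$ observations. Repeating on $k$ disjoint sets gives total error at most $2ne^{-15L}\le(np)^{-10}$. □

### C.2. Proof of Theorem 5.2

The proof uses (A4) only with $1/90$ in place of $1/100$. This slack is needed in Appendix E.

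**Step 1: Preliminary bounds.** Put $M=n^{1/80}$, so that $\lambda=M^{-4}$. We have $\rho^{-2(d+1)}L\le2n^{1/90}\log n$. Hence, for large $n$,

$$\gamma\ge M^{-1},\qquad C_1\rho^{-2(d+1)}L^4\le M^4,\qquad 11\sqrt L\le M,$$

and the conditions of Lemmas A.3 and A.4 hold. Steps 1 and 3 of the procedure use at most $M^4n^{3/4}+K(2M^8+1)\le n/M$ observations. Thus $N\ge n(1-1/M)$.

On the event $\|Z\|_\infty\le6\sqrt L$, we have $\|U-\theta\|_\infty\le2\lambda+6\sqrt{2\lambda L}\le1/M$. Therefore

$$P(\|U-\theta\|_\infty>1/M)\le2me^{-18L}\le e^{-15L}. \tag{C.1}$$

Put $a=\mathcal I^{-1}v$. Proposition 3.1 and (C.1) give

$$\gamma I_m\preceq\mathcal I\preceq\lambda^{-1}I_m,\qquad\lambda\le\sigma^2\le\gamma^{-1},\qquad\|a\|^2\le\sigma^2/\gamma. \tag{C.2}$$

In particular, $\sigma^2\le C\rho^{-4}$.

The simulated variables can be coupled with their ideal versions except on an event of probability $e^{-13L}$. Because $\widehat\tau_v$ is truncated, this changes its mean squared error by at most $Cme^{-13L}\le Cn^{-13}$. By (C.2), this is absorbed by the claimed error terms. We work with the ideal variables below.

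**Step 2: Estimation of $a$.** Suppose that all $U_k'$ are within $1/M$ of $\theta$ in the sup-norm. Then $\widehat{\mathcal I}\succeq\gamma I_m$ and

$$\widehat a-a=\widehat{\mathcal I}^{-1}(\mathcal I-\widehat{\mathcal I})a.$$

This identity holds whenever $\widehat{\mathcal I}\succeq\gamma I_m$, and otherwise $\widehat a=0$. Proposition 3.1(b) gives $\mathbb E\|(\mathcal I-\widehat{\mathcal I})a\|^2\le4\|a\|^2/(\lambda^2K)$. Consequently,

$$\epsilon^2:=\mathbb E\|\widehat a-a\|^2\le\|a\|^2\Big(\frac4{\gamma^2\lambda^2K}+Ke^{-15L}\Big)\le5\sigma^2M^{11}n^{-1/2}. \tag{C.3}$$

No convergence of $\widehat{\mathcal I}$ in matrix norm is needed.

**Step 3: Dependence on the pilot error.** Let $g(Z_0)=\mathbb E\{S(U_1,Y_1)\mid Z_0\}$. We claim that every fixed $w\in\mathbb R^m$ satisfies

$$\mathbb E\big\{w^\top g(Z_0)+\sqrt t\,w^\top\mathcal IZ_0\big\}^2\le(t/\lambda)^2\,w^\top\mathcal Iw. \tag{C.4}$$

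Expand $w^\top g$ in Hermite polynomials of $Z_0$. Its constant term vanishes by Proposition 3.1(a). Gaussian integration by parts gives

$$\mathbb E\{Z_0\,w^\top g(Z_0)\}=\sqrt t\,\mathbb E\{F(U;Y)-F(U)\}w=-\sqrt t\,\mathcal Iw.$$

The left side of (C.4) is therefore the squared norm of the terms of degree at least two.

Fix $(X^{(1)},Y_1,\Lambda_1)$, and define

$$f(z)=w^\top S\big(\theta+\Lambda_1T(X^{(1)})+\sqrt{\Lambda_1}\,z,\ Y_1\big).$$

Let $f=\sum_jf_j$ be its decomposition by Hermite degree, and put $r^2=t/\Lambda_1$. Mehler's formula gives

$$\mathbb E_{Z_1}f\big(rZ_0+\sqrt{1-r^2}\,Z_1\big)=\sum_jr^jf_j(Z_0).$$

The terms with $j\ge2$ have squared norm at most $r^4\|f\|_{L_2}^2$. Average over $(X^{(1)},Y_1,\Lambda_1)$ and use Jensen's inequality. Since $r^2\le t/\lambda$ and $\mathbb E\|f\|_{L_2}^2=w^\top\mathcal Iw$, this proves (C.4).

**Step 4: Linear expansion.** For the proof only, take independent copies $Z_{0i}$ of $Z_0$, and put

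$$\psi_i=a^\top S(\theta+\sqrt t\,Z_{0i}+W_i,Y_i).$$

The $\psi_i$ are independent and identically distributed, with mean zero and variance $\sigma^2$. Write $S_i=S(U_i,Y_i)$. The difference between (6) and $v^\top\theta$ equals

$$\frac1N\sum_i\psi_i+A_1+A_2+A_3, \tag{C.5}$$

where

$$\begin{aligned}
A_1&=\sqrt t\,(v-\mathcal I\widehat a)^\top Z_0,\\
A_2&=\widehat a^\top\{g(Z_0)+\sqrt t\,\mathcal IZ_0\},\\
A_3&=\frac1N\sum_i\big[\widehat a^\top\{S_i-g(Z_0)\}-\psi_i\big].
\end{aligned}$$

The vector $\widehat a$ is independent of all other variables here. By (C.2) and (C.3),

$$\mathbb EA_1^2\le t\epsilon^2/\lambda^2\le5\sigma^2M^{19}n^{-5/4}=5\sigma^2/(nM).$$

Also $\mathbb E\,\widehat a^\top\mathcal I\widehat a\le2\sigma^2+2\epsilon^2/\lambda\le3\sigma^2$. Hence (C.4) gives

$$\mathbb EA_2^2\le3\sigma^2M^8n^{-3/2}\le\sigma^2/(nM).$$

Apply the Gaussian Poincaré inequality in $Z_0$, holding $(W_1,Y_1)$ fixed. With Proposition 3.1(b), it gives

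$$\mathbb E(a^\top S_1-\psi_1)^2\le2t\,\mathbb E\|\{F(U;Y)-F(U)\}a\|^2\le8t\|a\|^2/\lambda^2.$$

Given $(\widehat a,Z_0)$, the summands of $A_3$ are independent and centred. Therefore

$$\mathbb EA_3^2\le\frac1N\mathbb E(\widehat a^\top S_1-\psi_1)^2\le\frac1N\Big(\frac{2\epsilon^2}\lambda+\frac{16t\|a\|^2}{\lambda^2}\Big)\le\frac{\sigma^2}{nM}.$$

Together these bounds show that

$$\mathbb E(A_1+A_2+A_3)^2\le C\sigma^2/(nM). \tag{C.6}$$

**Step 5: Conclusions.** Truncation cannot increase the error. Thus (C.5), (C.6) and the triangle inequality in $L_2$ prove (a), with relative error $CM^{-1/2}$.

For (b), Proposition 3.1(b) and (C.2) give $\mathbb E|\psi_1|^3/\sigma^3\le16M^{15/2}$. The Berry–Esseen error for the standardized sum of the $\psi_i$ is therefore at most $C/M$.

By (C.6), the remainder exceeds $M^{-1/3}\sigma/\sqrt n$ in absolute value with probability at most $CM^{-1/3}$. By (C.2) and (C.3),

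$$P(|\widehat\sigma_v^2/\sigma^2-1|>1/M)\le M^2\epsilon^2/\sigma^4\le1/M.$$

Truncation occurs only if the error exceeds one, which has probability at most $CM/n$. Since $N/n=1+O(1/M)$, these estimates prove (b), with error $CM^{-1/3}$. □

## Appendix D: Proofs of Theorem 5.3 and Corollary 5.4

### D.1. Proof of Theorem 5.3

Bounds (C.1) and (C.2) hold for $\mathcal Q$. Write $\sigma^2=\sigma_v^2(\theta,\mathcal Q)$ and $a=\mathcal I^{-1}v$. We use the van Trees argument [8], taking the distribution of $U$ as the prior.

Its density $\pi$ is smooth and positive, with Gaussian tails. Moreover, $\nabla\log\pi(U)=-\mathbb E(Z/\sqrt\Lambda\mid U)$. Hence

$$\mathbb E\{a^\top\nabla\log\pi(U)\}^2\le\|a\|^2/\lambda\le M^5\sigma^2.$$

Given $U$, draw $n$ independent observations $Y_i$ through $\mathcal Q$ at parameter $U$. Let $\widehat\tau$ be any estimator. Truncating it at $\pm(B+1)\sqrt m$ does not increase its risk in the neighbourhood defining $R_n$, so we assume it is truncated. Put

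$$D=a^\top\Big\{\nabla\log\pi(U)+\sum_{i=1}^nS(U,Y_i)\Big\}.$$

Integration by parts gives $\mathbb E\{(\widehat\tau-v^\top U)D\}=v^\top a=\sigma^2$. The scores are conditionally independent and centred, so $\mathbb ED^2\le(n+M^5)\sigma^2$. The Cauchy–Schwarz inequality yields

$$\mathbb E(\widehat\tau-v^\top U)^2\ge\frac{\sigma^2}{n+M^5}.$$

The fourth moment of the error is at most $Cm^2$. By (C.1), parameters outside the neighbourhood contribute at most $Cme^{-15L/2}\le Cn^{-7}$ to the left side. Since $M^5=n^{1/16}$ and $\sigma^2\ge n^{-1/20}$, the theorem follows. □

### D.2. Proof of Corollary 5.4

The first claim follows from Theorems 5.2 and 5.3. Case (a) follows from (3).

For (b), let $h(s)$ be $\log\sigma_v^2$ for the symmetric channel with reliability $e^s\in[\rho/2,1]$. Additional random flips cannot increase Fisher information, so $h$ is nonincreasing. By (C.2), its range has length at most $5\log M$.

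Put $\xi=-\log(1-\zeta)\le2\zeta$. Then

$$\int_{\log\rho}^0\{h(s-\xi)-h(s)\}\,ds\le10\zeta\log M.$$

The integrand exceeds $\sqrt\zeta$ on a set of measure at most $10\sqrt\zeta\log M\le n^{-1/240}\log n$. The map $s\mapsto e^s$ does not increase this measure.

For $\varrho<1$, the working channel has reliability $(1-\zeta)\varrho$. Outside the exceptional set, therefore,

$$\sigma_v^2(\theta,\mathcal P^{[\zeta]})\le e^{\sqrt\zeta}\sigma_v^2(\theta,\mathcal P).$$

Apply Theorem 5.3 with $\mathcal Q=\mathcal P$. □

## Appendix E: Proofs of Theorems 5.5 and 5.6

### E.1. Proof of Theorem 5.5

**Part (a).** Let $k=2\lceil16\log p\rceil+1$. Each block has size $n_1=\lfloor n/k\rfloor\ge n^{0.98}$. Thus (A4) holds at sample size $n_1$ with exponent $1/90$, which suffices for Theorem 5.2.

By Markov's inequality, each block estimate of $\theta_e$ has error at most $C\rho^{-2}n_1^{-1/2}$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-k/8}\le p^{-4}$. A union bound over the $m\le p^2$ coordinates proves the error bound. The selection claim follows by thresholding.

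**Part (b).** For large $n$, condition (A4) gives $\beta\le B$. If only the edge $\{r,s\}$ is active, the density of $X^*$ relative to the uniform distribution is $1+\rho^2\tanh(\beta)y_ry_s$. Its Kullback–Leibler divergence from the uniform distribution is at most $\rho^4\beta^2$.

Choose the active edge uniformly from $E$. By Fano's inequality, every procedure misidentifies it with probability at least

$$1-\frac{n\rho^4\beta^2+\log2}{\log|E|}\ge\frac12.$$

An estimate with sup-norm error below $\beta/2$ identifies the edge. This proves both claims. □

### E.2. Proof of Theorem 5.6

We use the estimating equations of interaction screening [21], corrected for noise in the manner of [9]. Fix $r$, and set $X_0=1$. Let $\vartheta=(\vartheta_s:s\in\{0\}\cup V\setminus\{r\})$ have entries bounded by $B$, with at most $d$ nonzero entries besides $\vartheta_0$. Put

$$\eta_\vartheta=\sum_s\vartheta_sX_s,\qquad\Psi_s(\vartheta)=\mathbb E\{X_rX_s\exp(-X_r\eta_\vartheta)\}.$$

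Let $\vartheta^\circ$ contain the true node and edge parameters at $r$. Conditioning on the other variables gives

$$\Psi_s(\vartheta)=\mathbb E\Big\{X_s\frac{\sinh(\eta_{\vartheta^\circ}-\eta_\vartheta)}{\cosh\eta_{\vartheta^\circ}}\Big\}.$$

Thus $\Psi(\vartheta^\circ)=0$. The difference $\eta_{\vartheta^\circ}-\eta_\vartheta$ involves at most $2d$ variables, and $x\sinh x\ge x^2$. It follows that

$$\sum_s(\vartheta_s^\circ-\vartheta_s)\Psi_s(\vartheta)\ge c\|\vartheta^\circ-\vartheta\|^2.$$

At most $2d+1$ terms of this sum are nonzero, so $\|\vartheta^\circ-\vartheta\|\le C\|\Psi(\vartheta)\|_\infty$.

Each $\Psi_s(\vartheta)$ is a linear combination of moments of order at most $d+2$, with absolute coefficients summing to at most $C$. Estimate these moments by averaging products of the variables in (2) over $n_1=\lceil n^{0.99}\rceil$ observations. Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-15L}$,

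$$\max_r\sup_\vartheta\|\widehat\Psi(\vartheta)-\Psi(\vartheta)\|_\infty\le C\rho^{-(d+2)}\sqrt{L/n_1}.$$

On this event, a minimizer of $\|\widehat\Psi(\vartheta)\|_\infty$ has error at most

$$C\rho^{-(d+2)}\sqrt{L/n_1}\le Cn^{-0.4875}\sqrt{\log n},$$

where we used (A4) and $(d+2)/(d+1)\le3/2$. Thresholding at $n^{-0.48}/2$ therefore recovers every neighbourhood.

The remaining observations are independent of the estimated graph, and (A4) holds at $n'$ with exponent $1/90$. Whenever the graph is correct, the procedure coincides with the one for a known graph. This proves the remaining claims. □
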